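# ON THE FRITZ JOHN CONDITIONS OF QUASIDIFFERENTIABLE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

### Abstract

A short proof is given of Craven's Fritz John theorem for a minimization problem in normed spaces, with a set constraint and a constraint cone having interior, where the functions are locally Lipschitz and directionally differentiable. When the tangent cone is convex and the directional derivatives are cone-convex, a single separating hyperplane supplies all three multipliers, including the one for the set constraint. Under the weaker hypothesis of metaconvexity, a single hyperplane supplies the other two, and examples show that the third need not exist. No subdifferential, compactness argument or minimax theorem is used.

*Mathematics subject classification*: 90 C 30, 90 C 46.

## 1. Introduction and preliminaries

This note concerns the problem

$$(1)\qquad \operatorname*{Minimize}_{x\in X} f(x)\ \text{ subject to } -g(x)\in S,\ x\in\Delta .$$

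Here $X$ and $Y$ are real normed spaces, $f\colon X\to\mathbf R$, $g\colon X\to Y$, $\Delta\subset X$, and $S\subset Y$ is a convex cone with nonempty interior. For locally Lipschitz, directionally differentiable $f$ and $g$, Craven [3, Theorem 1] obtained Fritz John conditions under either of two convexity hypotheses, extending the quasidifferentiable setting of Pshenichnyi [10]. His theorem is restated in Section 2. It provides multipliers $\tau$ and $\lambda$ for $f$ and $g$ and, under the stronger hypothesis, a multiplier $\sigma$ for $\Delta$.

The proof in [3] works in stages. A theorem of the alternative, of the type in [6], gives $(\tau,\lambda)$. The derivative of the Lagrangian is next represented by its weak* compact subdifferential, and a second alternative theorem gives $\sigma$. The weaker hypothesis is treated through a weak* compact base of the dual cone and Fan's minimax theorem [5]. Known results shorten this route. A sandwich theorem (see [2], [11]) can provide $\sigma$, and convexlike alternative theorems [7], [8], [13] can replace the minimax theorem. The shortened proof still separates twice, once for $(\tau,\lambda)$ and then, with that pair fixed, for $\sigma$.

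The proof below removes the second stage. The nonlinear derivative is built into a convex cone in $X\times\mathbf R\times Y$, and this cone is separated from a translate of the tangent cone. The separating functional is $(\sigma,\tau,\lambda)$ itself, and the required conditions follow by substituting points into one inequality.

The ingredients are classical. Separation of approximating cones goes back to Dubovitskii and Milyutin [4]. For a scalar objective with only a set constraint, a cone approximating the epigraph is separated from a tangent cone in, for example, [1]. Simons [12, Theorem 5.1] obtains several functionals at once by applying the Mazur–Orlicz–König theorem in a product space. What is contributed here is the use of the cone (9) below to merge the stages of Craven's proof; I have not found this in earlier treatments. The linearization step is a compressed form of that in [3], and the argument under the weaker hypothesis is the usual one for convexlike maps [7], [8].

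All cones contain $0$. The topological dual of $Y$ is $Y'$, and $S^*=\{\lambda\in Y'\colon \lambda(S)\subset\mathbf R_+\}$; other dual cones are written likewise. The *tangent cone* $V$ to $\Delta$ at $a\in\Delta$ consists of those $v$ for which there are $t_n\downarrow0$ and $v_n\to v$ with $a+t_nv_n\in\Delta$. In particular $0\in V$. The *directional derivative* of a map $F$ is the norm limit

$$F'(a;x)=\lim_{t\downarrow0}t^{-1}[F(a+tx)-F(a)],$$

and it is positively homogeneous in $x$.

Let $K$ be a convex cone in a normed space $Z$. Then $K+\operatorname{int}K\subset\operatorname{int}K$. A map $D\colon X\to Z$ is *$K$-convex* if

$$\rho D(x)+(1-\rho)D(y)-D(\rho x+(1-\rho)y)\in K\qquad(x,y\in X,\ 0<\rho<1).$$

A map $\psi\colon V\to Z$ is *$K$-metaconvex* if there is a weight $\theta\colon V\to(0,\infty)$ such that, for all $u,v\in V$ and $0<\rho<1$, some $w\in V$ satisfies

$$(2)\qquad \rho\,\theta(u)\psi(u)+(1-\rho)\,\theta(v)\psi(v)\in\theta(w)\psi(w)+K .$$

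(In [3] the weight is also bounded away from $0$ and $\infty$. This will not be needed.)

The first lemma is standard (compare [3, Lemma 1]). The second is the only result used without proof.

**LEMMA 1.** *Let $F\colon X\to Z$ be Lipschitz near $a$, and let $D(x)=F'(a;x)$ exist for every $x$. Write $D_t(x)=t^{-1}[F(a+tx)-F(a)]$. Then $D$ is continuous, and $D_{t_n}(v_n)\to D(v)$ whenever $t_n\downarrow0$ and $v_n\to v$.*

PROOF. Let $L$ be a Lipschitz constant for $F$ on a ball about $a$. Then $\|D_t(x)-D_t(y)\|\leqslant L\|x-y\|$ whenever $a+tx$ and $a+ty$ lie in that ball. Letting $t\downarrow0$ gives the first assertion, and taking $(t,x,y)=(t_n,v_n,v)$ gives the second. ∎

**LEMMA 2** (The *separation theorem*; see [9, Section 5.12, Theorem 3]). *In a real normed space, let $C$ be a convex cone with nonempty interior, and let $A$ be a nonempty convex set disjoint from $\operatorname{int}C$. Then some nonzero continuous linear functional $\ell$ satisfies $\ell\leqslant0$ on $C$ and $\ell\geqslant0$ on $A$.*

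The cited theorem gives $\sup_C\ell\leqslant\inf_A\ell$, and a finite supremum of $\ell$ over a cone is $0$.

## 2. Fritz John necessary conditions

**THEOREM.** *Let $X$ and $Y$ be real normed spaces, and $S\subset Y$ a convex cone with nonempty interior. Let* (1) *have a local minimum at the feasible point $a$, and let $V$ be the tangent cone to $\Delta$ at $a$. Suppose that $f$ and $g$ are Lipschitz near $a$ and have directional derivatives at $a$ in all directions. Assume one of the following:*

(a) *$V$ is convex, $f'(a;\cdot)$ is convex, and $g'(a;\cdot)$ is $S$-convex;*

(b) *$\psi(\cdot)=(f'(a;\cdot),\,g(a)+g'(a;\cdot))$ is $(\mathbf R_+\times S)$-metaconvex on $V$, which need not be convex.*

*Then there are $\tau\in\mathbf R_+$ and $\lambda\in S^*$, not both zero, with*

$$(3)\qquad (\tau f+\lambda g)'(a;V)\subset\mathbf R_+,\qquad \langle\lambda,g(a)\rangle=0 .$$

*In case* (a) *there is also $\sigma\in V^*$ with*

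$$(4)\qquad (\tau f+\lambda g)'(a;x)\geqslant\langle\sigma,x\rangle\quad\text{for all }x\in X .$$

PROOF. Put $Z=\mathbf R\times Y$, $K=\mathbf R_+\times S$, and

$$F(x)=(f(x)-f(a),\,g(x)),\qquad c=F(a)\in-K,\qquad D=F'(a;\cdot).$$

Thus $\psi=c+D$. An element $p\in K^*$ is a pair $(\tau,\lambda)\in\mathbf R_+\times S^*$, and

$$(5)\qquad \langle p,D(x)\rangle=(\tau f+\lambda g)'(a;x),\qquad \langle p,c\rangle=\langle\lambda,g(a)\rangle .$$

*Linearization.* Minimality implies that

$$(6)\qquad c+D(v)\notin-\operatorname{int}K\qquad(v\in V).$$

For suppose that (6) fails at $v$, and choose $t_n\downarrow0$ and $v_n\to v$ with $x_n=a+t_nv_n\in\Delta$. For large $n$ we have $t_n<1$ and, by Lemma 1,

$$(7)\qquad c+D_{t_n}(v_n)\in-\operatorname{int}K .$$

Hence

$$(8)\qquad F(x_n)=(1-t_n)c+t_n[c+D_{t_n}(v_n)]\in-\operatorname{int}K .$$

So $x_n$ is feasible and $f(x_n)<f(a)$. Since $x_n\to a$, this is a contradiction.

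*Case* (a). The map $D$ is $K$-convex and positively homogeneous, so

$$(9)\qquad C=\{(x,z)\in X\times Z\colon z+D(x)\in-K\}$$

is a convex cone. Since $D$ is continuous, $(x,z)\mapsto(x,z+D(x))$ is a homeomorphism of $X\times Z$, and it carries $C$ onto $X\times(-K)$. Therefore $\operatorname{int}C$ is the nonempty set on which $z+D(x)\in-\operatorname{int}K$. So (6) says that the convex set $V\times\{c\}$ misses $\operatorname{int}C$. By Lemma 2, there is a nonzero $(\sigma,p)\in X'\times Z'$ with

$$(10)\qquad \langle\sigma,x\rangle+\langle p,z\rangle\ \leqslant\ 0\ \leqslant\ \langle\sigma,v\rangle+\langle p,c\rangle\qquad((x,z)\in C,\ v\in V).$$

The conclusions are now read off from (10).

- The points $(0,-k)$, for $k\in K$, lie in $C$. So $p\in K^*$.
- The point $(0,c)$ lies in both $C$ and $V\times\{c\}$. So $\langle p,c\rangle=0$, and the right inequality then gives $\sigma\in V^*$.
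- The points $(x,-D(x))$ lie in $C$. So $\langle p,D(x)\rangle\geqslant\langle\sigma,x\rangle$ for all $x\in X$.

If $p$ were zero, the last inequality would force $\sigma=0$ also; hence $p\neq0$. By (5), this proves (4) and, since $\sigma\in V^*$, also (3).

*Case* (b). The set $A=\{\theta(v)\psi(v)\colon v\in V\}+K$ is convex by (2), and it misses $-\operatorname{int}K$ by (6). Lemma 2, applied to $-K$ and $A$, gives a nonzero $p\in K^*$ which is nonnegative on $A$. Since $\theta>0$,

$$\langle p,c\rangle+\langle p,D(v)\rangle\geqslant0\qquad(v\in V).$$

Taking $v=0$ gives $\langle p,c\rangle\geqslant0$, while $c\in-K$ gives $\langle p,c\rangle\leqslant0$. So $\langle p,c\rangle=0$, and (3) follows from (5). ∎

REMARKS. The Theorem contains [3, Theorem 1], where it is further assumed that $S$ is closed, that the Lipschitz and differentiability conditions hold at every point, and that the weight is bounded away from $0$ and $\infty$.

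The Kuhn Tucker form follows as in [3, Theorem 2]. If $\tau=0$, then (3) makes the nonzero functional $\lambda$ nonnegative on $g(a)+g'(a;V)+S$. Hence $\tau>0$ whenever that set is a neighbourhood of $0$.

## 3. Limits of the result

The metaconvex clause of [3, Theorem 1] refers to conclusion (3). The discussion following the proof in [3] reserves (4) for the convex case. The examples below show that this restriction is necessary, even if only one of the convexity assumptions on $V$ and $f'(a;\cdot)$ is dropped.

Take $Y=\mathbf R$, $S=\mathbf R_+$, $g\equiv-1$ and $a=0$. Let $\Delta$ be a closed cone, and let $f$ be Lipschitz, positively homogeneous, and nonnegative on $\Delta$. Then $a$ is a minimum, $V=\Delta$, and $f'(a;\cdot)=f$. Hypothesis (b) holds, with $\theta=1$ and $w=0$ in (2). Condition (3) forces $\lambda=0$, so $\tau>0$, and (4) becomes $\tau f\geqslant\sigma$ on $X$.

(i) Let $X=\mathbf R$, $\Delta=\mathbf R_+$ and $f(x)=\min\{x,0\}$. Here $V$ is convex. But (4) gives $\sigma\leqslant0$ at $x=1$, and $\sigma\geqslant\tau>0$ at $x=-1$.

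(ii) Let $X=\mathbf R^2$, $\Delta=\{x\colon x_1x_2=0\}$ and $f(x)=\max\{x_1,x_2\}$. Here $f'(a;\cdot)$ is convex. But $V^*=\{0\}$, so (4) fails at $x=(-1,-1)$.

Finally, the one remaining appeal to separation is intrinsic to the result. Let $S\neq Y$ be any convex cone with an interior point $e$, and take $X=\mathbf R$, $\Delta=\mathbf R_+$, $f(x)=-x$ and $g(x)=xe$. Since $-e\notin S$, the only feasible point is $0$, and hypothesis (a) holds there. Condition (3) gives $\langle\lambda,e\rangle\geqslant\tau$, so $\lambda\neq0$. Any proof of the Theorem therefore also proves that every proper convex cone with interior has a closed supporting hyperplane.
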